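# The radius of the computational bottleneck for denoising diffusions

Claude

*Autonomous unpublished manuscript*

## Abstract

Montanari and Vu showed that denoising diffusions can fail on the law $\mu$ of a sparse rank-one matrix of unit norm. This law is trivial to sample, but its Bayes denoiser jumps at a critical noise level and is conjecturally intractable. Since sampling error is measured in Wasserstein distance, one could try to avoid the obstruction by running the diffusion of a nearby law.

We show that the distance one must move is exactly $1/3$, and $(p-1)/(p+1)$ for tensors of order $p$. Just beyond this distance we construct a law whose Bayes denoiser has no jump and is computable, up to vanishing error, in polynomial time. For every law at a smaller distance we prove, unconditionally, that the denoiser jumps. Every such law also has an information-computation gap, under a conjecture on the large average submatrix problem.

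## 1 Introduction

### 1.1 Background

The denoising diffusion for a law $\nu$ is built on the process $y_t=tz+W_t$, where $z\sim\nu$ and $W$ is an independent Brownian motion. Its drift is the Bayes denoiser
$$m_t=\mathbb E[z\mid y_t]=\mathbb E[z\mid y_s,\ s\le t].$$
A sampler replaces this drift by an efficiently computable function $\hat m$, iterates
$$\hat y_{t+\Delta}=\hat y_t+\Delta\,\hat m(\hat y_t,t)+\sqrt\Delta\,g_t,\qquad \hat y_0=0,\tag{1}$$
with independent standard Gaussians $g_t$, and returns $\hat m(\hat y_T,T)$. Score matching chooses $\hat m$ to reduce the excess risk
$$\mathrm{exc}(\hat m,t)=\mathbb E\|\hat m(y_t,t)-m_t\|^2=\mathbb E\|\hat m(y_t,t)-z\|^2-\mathrm{mmse}(t),$$
where $\mathrm{mmse}(t)=\mathbb E\|z-m_t\|^2$.

Let $B_{n,k}$ be the set of vectors in $\{0,\pm k^{-1/2}\}^n$ with $k$ nonzero entries, and put $H=k\log(n/k)$. The main example of Montanari and Vu [MV25] is the law $\mu$ of $uu^{\mathsf T}$, with $u$ uniform on $B_{n,k}$. Its Bayes risk falls abruptly from $1$ to $0$ at $t=2H$. Efficient denoisers are believed to need $t$ of order $\min(k^2,n)$, up to logarithms. From this gap, [MV25] derive drifts that lose almost nothing in score matching against a given efficient drift, but whose samples are at $W_1$ distance $1-o(1)$ from $\mu$.

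These results concern $\mu$ itself. A user who tolerates some error in $W_1$ may train on perturbed data instead.

**Q:** *How far from $\mu$ is the nearest law whose Bayes drift is tractable?*

Hardness does not pass to nearby laws by continuity. At times $t\asymp H$, a perturbation of small constant norm can transmit a constant fraction of the entropy of $u$, using any error-correcting code.

### 1.2 Summary of results

Fix $p\ge2$ and a sequence $1\ll k\ll n$. From now on $\mu$ is the law of $x=u^{\otimes p}$, and
$$\rho=\frac{2\sqrt p}{p+1},\qquad r_*=\sqrt{1-\rho^2}=\frac{p-1}{p+1}.$$
A *target* is any sequence of laws $\nu=\nu_n$ on the Frobenius unit ball of $(\mathbb R^n)^{\otimes p}$. Drifts take values in this ball, since projecting onto it can only lower their risk.

Call a target *gap-free* if some polynomial-time drift has $\sup_t\mathrm{exc}(\hat m,t)\to0$. Call it *jump-free* if
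$$\lim_{\delta\to0}\limsup_{n\to\infty}\mathbb E\,\omega(\delta)=0,\qquad \omega(\delta):=\sup_{|t-t'|\le\delta H}\|m_t-m_{t'}\|.$$
This says that there is no first-order phase transition along the diffusion path.

**1. (Theorem 1, Corollary 3.1)** For every $\varepsilon>0$, a gap-free and jump-free target lies within $W_1$ distance $r_*+\varepsilon$ of $\mu$. If $k=n^{o(1)}$, every near-minimizer of score matching among polynomial-time drifts samples this target correctly.

**2. (Theorem 2)** No target within distance $r_*-\varepsilon$ is jump-free. This uses no complexity assumption.

**3. (Theorem 3, Corollary 5.2)** An accurate drift for any target within distance $r_*-\varepsilon$ can be used to exceed the greedy threshold for the large average subtensor problem. Under a hardness conjecture for that problem, no such target is gap-free.

Thus the bottleneck of [MV25] extends to the whole $W_1$ ball of radius $1/3$ around their example, and to no larger ball.

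**Roadmap.** Section 2 discusses the results and earlier work. Sections 3–5 state them formally. The proofs are in the appendices.

**Notation.** Limits are taken as $n\to\infty$, and $a\ll b$ means $a/b\to0$. In particular $k\ll H$. Algorithms perform real arithmetic, elementary functions and Gaussian sampling at unit cost. They receive integer parameters such as $k$ as input.

## 2 Discussion

**Where the constant comes from.** Suppose a fraction $s$ of the support of $u$ is known. The next fraction $ds$ has entropy about $H\,ds$ and accounts for squared norm $ps^{p-1}ds$ in $x$. Later coordinates are therefore easier to find than earlier ones, and all are found in one avalanche. To prevent this, one must flatten the amplitude profile $\sqrt{ps^{p-1}}$. Its correlation with a flat profile is
$$\int_0^1\sqrt{ps^{p-1}}\,ds=\rho,$$
so flattening costs distance $\sqrt{1-\rho^2}$. This picture is only a guide. The lower bounds assume no sparsity, symmetry or low-rank structure of $\nu$.

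**The optimal perturbation.** For matrices, our target is essentially
$$z_{ij}=\frac23\sqrt{\frac n{\max(i,j)}}\;u_iu_j .$$
The weights are deterministic and bounded below. Dividing them out of a sample gives a sample from $\mu$, up to $o(1)$ in $W_1$ (Appendix B.2). A change of time parametrization does not affect the bottleneck [MV25, Appendix B], but a fixed entrywise rescaling removes it.

**Limitations.** Corollary 5.2 relies on a conjecture about optimization in pure noise, which differs from the planted conjecture of [MV25]. The three theorems are unconditional. The lower bounds concern the Bayes drift of $\nu$ and its approximations. They do not exclude good samplers with unrelated drifts, which exist by [MV25, Proposition 2.1]. Corollary 3.1 is proved only for $k=n^{o(1)}$, whereas the radius is determined for all $1\ll k\ll n$.

**Further related work.** The jump for $\mu$ itself is the all-or-nothing phenomenon [BMR20, NZ20]. First-order transitions were proposed as obstructions to diffusion sampling in [GDKZ24]. Lower bounds in Wasserstein distance are known for stable samplers of random Gibbs measures [EMS22]. They exploit sensitivity to the disorder, and $\mu$ has no disorder. Other lower bounds concern learning the score from samples [So24] or counting queries to it [XP26]. We know of no earlier result that determines the distance from a hard prior to the tractable ones.

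The ratio $\rho$ is attained by the greedy algorithm of Gamarnik and Li [GL18] for large average submatrices, extended to tensors in [HK25, BGG25]. Bhamidi, Gamarnik and Gong [BGG25] proved it optimal among online algorithms. Integrals of the same form give algorithmic thresholds in spin glasses [AM20, HS25]. Our construction combines the incremental structure of [GL18] with decreasing power allocation, an idea from sparse superposition codes [JB14]. Our reduction uses color coding [AYZ95].

## 3 A tractable target just outside the radius

**Theorem 1.** *Fix $\varepsilon\in(0,1/2)$ and let $T_*=18H/\rho^2$. There are a polynomial-time samplable target $\nu$ with $\limsup W_1(\nu,\mu)\le r_*+\varepsilon$ and a polynomial-time drift $\hat m$ such that:*

1. *$\sup_t\mathrm{exc}(\hat m,t)\to0$ and $\mathrm{mmse}(T_*)\to0$.*
2. *$\limsup\mathbb E\,\omega(\delta)\le\sqrt{\delta/\varepsilon}$ for every $\delta>0$.*
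3. *For every step size and every grid time $T\ge T_*$, the output of (1) has law $\nu$.*
4. *If $k=n^{o(1)}$, then $\sup_t\mathrm{exc}(\hat m,t)=o(1/H)$.*

We split the coordinates into blocks and choose weights so that the blocks become decodable one at a time. Given the earlier blocks, each block is observed through a linear channel. The proof is in Appendix B.

For $T=J\Delta$, define the score-matching objective on the sampler's grid by
$$\mathcal L(f)=\Delta\sum_{j=0}^{J-1}\mathbb E\|f(y_{j\Delta},j\Delta)-z\|^2+\mathbb E\|f(y_T,T)-z\|^2 .$$

**Corollary 3.1.** *Let $k=n^{o(1)}$, $\Delta=o(1)$ and $T_*\le T=O(H)$. For the target of Theorem 1, every drift $f$ with $\mathcal L(f)\le\mathcal L(\hat m)+o(1)$ generates samples at $W_1$ distance $o(1)$ from $\nu$.*

So near-optimal drifts with incorrect samples, of the kind constructed for $\mu$ in [MV25, Corollary D.1], do not exist for $\nu$.

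## 4 All targets inside the radius have a jump

**Theorem 2.** *For every $\varepsilon\in(0,r_*/2)$ there is $c=c(\varepsilon,p)>0$ such that every target with $W_1(\nu,\mu)\le r_*-2\varepsilon$ satisfies*
$$\liminf_{n\to\infty}\mathbb E\,\omega(\delta)\ge c\qquad\text{for all }\delta>0.$$

Together, Theorems 1 and 2 give
$$\inf\Big\{\limsup_nW_1(\nu,\mu):\ \nu\text{ jump-free}\Big\}=\frac{p-1}{p+1}.$$

The main tool is an entropy budget (Lemma C.1). Exposing a fraction $ds$ of the support of $u$ at time $t$ uses at least $(2H/t)\,ds$ of the squared norm of $z$, however $z$ encodes $u$. If the support is exposed gradually, this budget limits the correlation of $z$ with $x$ to $\rho$. The proof is in Appendices C and D.

## 5 Reduction of subtensor optimization to denoising

Let $G\in(\mathbb R^n)^{\otimes p}$ have i.i.d. $\mathsf N(0,1)$ entries. An algorithm with input $G$ *exceeds the greedy threshold by $\beta$* if it returns $v\in\bigcup_{1\le k'\le k}B_{n,k'}$ with
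$$\langle G,v^{\otimes p}\rangle\ge(\rho+\beta)\sqrt{2H}.$$
For $p=2$ the threshold is $\frac43\sqrt H$.

**Theorem 3.** *For every $\varepsilon\in(0,r_*/2)$ there are $N,\beta,C>0$ such that the following holds for each fixed $\xi\in(0,\varepsilon/6]$ and all large $n$. Suppose that $W_1(\nu,\mu)\le r_*-2\varepsilon$ and*
$$\int_0^{NH}\mathrm{exc}(\hat m,t)\,dt\le\xi H.$$
*Then a randomized polynomial-time algorithm making $O(1)$ calls to $\hat m$ exceeds the greedy threshold by $\beta/3$ with probability at least $e^{-C\xi H}$. The algorithm needs no other access to $\nu$.*

The algorithm hides $G$ in the noise that drives (1). The proof is in Appendix E.

**Conjecture 5.1.** *For every $\beta>0$ there is $c>0$ such that each randomized polynomial-time algorithm exceeds the greedy threshold by $\beta$ with probability at most $e^{-cH}$, for all large $n$.*

For unsigned subtensors with $p$ separate index sets, [BGG25, Theorem 2.3] proves an exponential bound of this form for online algorithms. That paper also conjectures that no polynomial-time algorithm improves on the ratio $\rho$. Conjecture 5.1 is the signed principal version, with the exponential bound asserted for all efficient algorithms.

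**Corollary 5.2.** *Assume Conjecture 5.1. For every $\varepsilon\in(0,r_*/2)$ there are $N,\xi>0$ with the following property. For every target with $W_1(\nu,\mu)\le r_*-2\varepsilon$, every polynomial-time drift $\hat m$ and all large $n$,*
$$\int_0^{NH}\mathrm{exc}(\hat m,t)\,dt>\xi H.$$
*Hence the distance from $\mu$ to the gap-free targets is also exactly $(p-1)/(p+1)$.*

*Proof.* Take $c$ from the conjecture at $\beta/3$, and choose $\xi\le\varepsilon/6$ with $C\xi<c$. If the inequality failed for infinitely many $n$, Theorem 3 would contradict the conjecture. Theorem 1 gives the matching upper bound. ∎

## Appendix A. Notations and standard facts

Implicit constants may depend on all parameters held fixed as $n\to\infty$. We write $\mathrm{Ent}$ for Shannon entropy. Let
$$\Omega=\{a\in\{0,\pm k^{-1/2}\}^n:\|a\|\le1\},$$
and let $\Omega(T)$ consist of its elements supported in $T\subseteq[n]$. Thus $|\Omega(T)|\le3^{|T|}$.

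**(A1) I-MMSE [GSV05].** If $(z,S)$ is independent of $W$, then
$$I(z;y_t\mid S)=\frac12\int_0^t\mathbb E\|z-\mathbb E[z\mid y_s,S]\|^2ds,$$
and the integrand is nonincreasing. Equivalently,
$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(y_t\mid S)\,\|\,\mathrm{Law}(W_t)\big)=\frac12\int_0^t\mathbb E\|\mathbb E[z\mid y_s,S]\|^2ds,$$
and this integrand is nondecreasing.

**(A2) Gaussian maxima.** If $F_1,\dots,F_r$ are $\Lambda$-Lipschitz, Gaussian concentration gives
$$\mathbb E\max_i|F_i(W_t)-\mathbb EF_i(W_t)|\le\Lambda\sqrt{2t\log(2r)}.$$

**(A3) Counting.** At most $e^{sH+2k}$ elements of $\Omega$ have squared norm $s$. Indeed, for $i=sk$ we have $\log\binom ni\le i\log(n/k)+i\log(ek/i)\le sH+k$, and there are $2^i$ sign patterns.

**(A4) Euler scheme.** Let $t_j=j\Delta$. Let $\mathrm P$ be the law of $(y_{t_j})_{j\le J}$, and let $\mathrm Q$ be the law of the chain (1) with drift $f_j$ at time $t_j$. Then
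$$\mathrm{KL}(\mathrm P\|\mathrm Q)=\frac\Delta2\sum_{j=0}^{J-1}\mathbb E\|f_j(y_{t_j})-z\|^2-\frac12\int_0^{t_J}\mathrm{mmse}(t)\,dt.$$
To see this, note that the first term is $\mathbb E\,\mathrm{KL}(\mathrm P(\cdot\mid z)\|\mathrm Q)$ by the chain rule. This equals $\mathrm{KL}(\mathrm P\|\mathrm Q)+I(z;y_{t_J})$, and (A1) applies.

## Appendix B. Proof of Theorem 1 and Corollary 3.1

### B.1 An auxiliary lemma

Let $v$ be uniform on $B_{k_0M,k_0}$ and let $\zeta=b\sqrt{k_0}\,v+g$, with $b\ge0$ and $g$ standard Gaussian. Call this the *sequence model with amplitude $b$*. Let $\mathrm{top}(\zeta)\in B_{k_0M,k_0}$ have the positions and signs of the $k_0$ entries of $\zeta$ that are largest in absolute value.

The posterior mean of $v_i$ is
$$k_0^{-1/2}\sinh(b\zeta_i)\,\frac{e_{k_0-1}\big((\cosh b\zeta_j)_{j\ne i}\big)}{e_{k_0}\big((\cosh b\zeta_j)_j\big)},$$
where $e_r$ is the elementary symmetric polynomial of degree $r$. It is computable in polynomial time.

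**Lemma B.1.** *For $\alpha\in(0,1)$ there are $C,c>0$ such that:*

*(a) If $b^2\ge2(1+\alpha)\log M$, then $\mathbb E\|\mathrm{top}(\zeta)-v\|^2\le CM^{-c}$.*

*(b) If $b^2\le2(1-\alpha)\log M$, then $\mathrm{KL}(\mathrm{Law}(\zeta)\|\mathrm{Law}(g))\le Ck_0M^{-c}$.*

*Proof.* (a) Put $h=b(1+\alpha)^{-1/4}$. Let $Z$ count the support indices with $\mathrm{sign}(v_i)\zeta_i\le h$ together with the other indices with $|\zeta_i|>h$. Then
$$\mathbb EZ\le k_0e^{-(b-h)^2/2}+2k_0Me^{-h^2/2}\le3k_0M^{-c}.$$
The vector $\mathrm{top}(\zeta)$ agrees with $v$ on at least $k_0-Z$ support indices. Hence its squared error is at most $4Z/k_0$.

(b) One can generate $v$ by partitioning the coordinates at random into $k_0$ groups of size $M$ and choosing one signed coordinate in each. By convexity, the divergence is at most $k_0$ times the divergence for one group.

The likelihood ratio for one group is $M^{-1}\sum_i\phi(\zeta_i)$, where $\phi(s)=e^{-b^2/2}\cosh(bs)$. Apply Jensen's inequality to the coordinates without signal, and then $\log(1+s)\le s^\alpha/\alpha$. The divergence for one group is at most
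$$\mathbb E\log\Big(1+\frac{\phi(b+g_1)}M\Big)\le\frac{\mathbb E\,\phi(b+g_1)^\alpha}{\alpha M^\alpha}\le\frac{2e^{\alpha(1+\alpha)b^2/2}}{\alpha M^\alpha}\le\frac2\alpha M^{-\alpha^3}.\qquad∎$$

### B.2 The target

Fix an integer $L\ge3$, which will be sent to infinity at the end. Put $k_0=\lfloor k/L\rfloor$ and $M=\lfloor n/k\rfloor$. Choose consecutive disjoint blocks $V_1,\dots,V_L\subseteq[n]$ of size $k_0M$.

Let $v_\ell$ be supported on $V_\ell$, with $k_0$ nonzero entries equal to $\pm k_0^{-1/2}$. Take $v_1$ deterministic, and take $v_2,\dots,v_L$ independent and uniform. Write $a_\ell=(v_1+\dots+v_\ell)/\sqrt\ell$.

Let $E_\ell$ be the space of tensors supported on entries with exactly one index in $V_\ell$ and all other indices in earlier blocks. These spaces are orthogonal. For a unit vector $a$ supported on the blocks before $V_\ell$, define $\Phi_a:\mathbb R^{V_\ell}\to E_\ell$ by
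$$\Phi_a(v)=p^{-1/2}\sum_{i=1}^pa^{\otimes(i-1)}\otimes v\otimes a^{\otimes(p-i)}.$$
We have $\Phi_{a'}^*\Phi_a=\langle a',a\rangle^{p-1}\mathrm{Id}$, so $\Phi_a$ is an isometry. The target $\nu$ is the law of
$$z=\sum_{\ell=2}^L\lambda_\ell\,\Phi_{a_{\ell-1}}(v_\ell),\qquad\lambda_\ell=\frac\rho{\sqrt L}\Big(1-\frac{\varepsilon\ell}L\Big).$$
Note that $\|z\|\le\rho<1$. Superscripts such as $z^{\ell}$, $z^{<\ell}$ and $z^{>\ell}$ denote projections on the corresponding sums of the spaces $E_j$.

**Distance to $\mu$.** The projection of $a_L^{\otimes p}$ on $E_\ell$ is
$$\sqrt{p/L}\,\Big(\frac{\ell-1}L\Big)^{(p-1)/2}\Phi_{a_{\ell-1}}(v_\ell).\tag{2}$$
If $\varepsilon$ is set to $0$, a Riemann sum gives $\langle z,a_L^{\otimes p}\rangle=\rho^2+O_p(1/L)$, and $\|z\|^2=\rho^2+O_p(1/L)$. Restoring $\varepsilon$ moves $z$ by at most $\varepsilon$. Hence
$$\|z-a_L^{\otimes p}\|\le r_*+\varepsilon+O_p(1/L).$$

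Couple $u$ with $v_2,\dots,v_L$ as follows. In each $V_\ell$, add or delete uniformly random signed entries of $u$ until exactly $k_0$ remain, and normalize. The initial counts are hypergeometric with mean $(1-o(1))k/L$, so $o(k)$ changes suffice in expectation. Only $o(k)$ support indices lie outside the blocks in expectation. Accounting for $V_1$, we get $\mathbb E\|u-a_L\|\le2L^{-1/2}+o(1)$. Since $\|u^{\otimes p}-a_L^{\otimes p}\|\le p\|u-a_L\|$,
$$W_1(\nu,\mu)\le r_*+\varepsilon+O_p(L^{-1/2})+o(1).\tag{3}$$

By (2), $z^\ell$ is the projection of $a_L^{\otimes p}$ times a deterministic weight of at least $\rho/(2\sqrt p)$. These projections have total squared norm $1-O_p(1/L)$. This justifies the remark in Section 2 about dividing out the weights.

### B.3 The drift

For $2\le\ell\le L+1$ let $\tau_\ell=2k_0\log M/\lambda_\ell^2$, with $\lambda_{L+1}$ given by the same formula as above. Given $v_1,\dots,v_{\ell-1}$, the observation $y_t^\ell$ is equivalent to the sequence model with
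$$b^2=2(t/\tau_\ell)\log M.\tag{4}$$

Set $\sigma_1=0$, $\sigma_\ell=\sqrt{\tau_\ell\tau_{\ell+1}}$ for $2\le\ell\le L$, and $\sigma_{L+1}=\infty$. For large $n$,
$$\sigma_2\ge H,\qquad\sigma_L\le T_*,\qquad\sigma_{\ell+1}-\sigma_\ell\ge\varepsilon H/L.$$
The ratios $\tau_{\ell+1}/\tau_\ell$ exceed $1$ and do not depend on $n$. So there is $\alpha=\alpha(L,\varepsilon)\in(0,1)$ with
$$\sigma_\ell\ge(1+\alpha)\tau_\ell,\qquad(1+\alpha)\sigma_\ell\le(1-\alpha)\tau_{\ell+1}\qquad(2\le\ell\le L).$$

On input $(y,t)$, let $\ell=\ell(t)$ satisfy $t\in[\sigma_{\ell-1},\sigma_\ell)$. Start from $\hat v_1=v_1$. For $j=2,\dots,\min(\ell,L)$:

1. Compute $\hat a_{j-1}=(\hat v_1+\dots+\hat v_{j-1})/\sqrt{j-1}$ and $\zeta_j=\Phi^*_{\hat a_{j-1}}y^j/\sqrt t$.
2. If $j<\ell$, set $\hat v_j=\mathrm{top}(\zeta_j)$.
3. If $j=\ell$, let $\hat v_j$ be the posterior mean given $\zeta_j$ in the sequence model (4).

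Return $\hat m(y,t)=\sum_j\lambda_j\Phi_{\hat a_{j-1}}(\hat v_j)$. Set $\hat m(y,0)=0$. The running time is polynomial in $n$, uniformly in $L$.

### B.4 Analysis

Fix $t$ and $\ell=\ell(t)$. The constants $C,c$ below may depend on $L,\varepsilon,p$, but not on $t$ or $n$.

**Earlier blocks.** The vector $\hat a_{j-1}$ depends only on $y_t^{<j}$. Therefore
$$\zeta_j=\sqrt t\,\lambda_j\langle\hat a_{j-1},a_{j-1}\rangle^{p-1}v_j+g_j,$$
where, given $(\hat a_{j-1},a_{j-1})$, the vector $v_j$ is uniform and $g_j$ is an independent standard Gaussian.

We claim that $\mathbb E\|\hat v_j-v_j\|^2\le CM^{-c}$ for all $j<\ell$. Suppose this holds for the blocks before $j$. By Markov's inequality, the amplitude in $\zeta_j$ is at least $\sqrt{2(1+\alpha/2)\log M}$, except with probability $CM^{-c}$. Lemma B.1(a) then gives the claim for $j$. Consequently
$$\mathbb E\|\hat m^{<\ell}-m_t^{<\ell}\|^2+\mathbb E\|m_t^{<\ell}-z^{<\ell}\|^2=\mathbb E\|\hat m^{<\ell}-z^{<\ell}\|^2\le CM^{-c}.\tag{5}$$

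**Later blocks.** Suppose $\ell<L$. Let $S=(v_1,\dots,v_\ell)$ and
$$F(s)=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(y_s^{>\ell}\mid S)\,\|\,\mathrm{Law}(W_s^{>\ell})\big).$$
Expand $F$ over the blocks $j>\ell$ by the chain rule. By convexity, the $j$th term can only increase if we also condition on $v_1,\dots,v_{j-1}$. It then becomes the divergence in the sequence model. Lemma B.1(b) gives
$$F(s)\le CkM^{-c}\qquad\text{for }s\le(1+\alpha)\sigma_\ell.\tag{6}$$
By Jensen's inequality and the second form of (A1), for all $s\le\sigma_\ell$,
$$\mathbb E\|m_s^{>\ell}\|^2\le\mathbb E\|\mathbb E[z^{>\ell}\mid y_s,S]\|^2\le\frac{2F((1+\alpha)\sigma_\ell)}{\alpha\sigma_\ell}\le CM^{-c}.\tag{7}$$

**Claim 1.** The current block contributes at most $4\lambda_\ell^2\le4/L$ to the excess risk. So (5) and (7) give $\sup_t\mathrm{exc}(\hat m,t)\le4/L+o(1)$. Equation (5) with $\ell=L+1$ gives $\mathrm{mmse}(T_*)\to0$.

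**Claim 2.** By (5) and (7), $m_{\sigma_\ell}-z^{\le\ell}\to0$ in $L^2$ for every $\ell$. This includes $m_0=0$ and $m_\infty=z$. On $[\sigma_{\ell-1},\sigma_\ell]$, the process $(\|m_t-m_{\sigma_{\ell-1}}\|-L^{-1/2})_+$ is thus a submartingale whose terminal value tends to $0$ in $L^2$. Doob's inequality yields
$$\mathbb E\sup_t\|m_t-z^{<\ell(t)}\|\le L^{-1/2}+o(1).$$
An interval of length $\delta H$ contains at most $1+\delta L/\varepsilon$ of the points $\sigma_\ell$. By orthogonality of the blocks,
$$\mathbb E\,\omega(\delta)\le\sqrt{\delta/\varepsilon}+3L^{-1/2}+o(1),$$
uniformly in $\delta$.

**Claim 3.** Outside a null set of ties, $\hat m$ commutes with signed permutations within $V_2,\dots,V_L$. Hence the law of $\hat y_T$ is invariant under this group. For $T\ge\sigma_L$, the law of $(\hat v_2,\dots,\hat v_L)$ is invariant too. The group acts transitively on these tuples, so this law is uniform and the output has law $\nu$.

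**Claim 4.** It remains to sharpen the bound on the current block $\ell\le L$. Let $e$ be the Bayes risk for $z^\ell$ given $(v_1,\dots,v_{\ell-1},y_t^\ell)$. Our estimate equals this oracle estimate whenever $\hat v_j=v_j$ for all $j<\ell$. Distinct values of $v_j$ are at squared distance at least $2/k_0$, so this event fails with probability at most $CkM^{-c}$. Thus the risk of $\hat m^\ell$ is at most $e+CkM^{-c}$.

Now replace $y_t^{>\ell}$ by independent pure noise. In the modified model no estimator of $z^\ell$ has risk below $e$. By (6) and Pinsker's inequality, the replacement changes the law of $(S,y_t)$ by at most $C\sqrt{kM^{-c}}$ in total variation. So the risk of $m_t^\ell$ is at least $e-C\sqrt{kM^{-c}}$.

The difference of the two risks is $\mathbb E\|\hat m^\ell-m_t^\ell\|^2$. If $k=n^{o(1)}$, we conclude that $\sup_t\mathrm{exc}(\hat m,t)\le n^{-c'}=o(1/H)$ for some $c'>0$.

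Finally, let $L=L_n\to\infty$ so slowly that all the $o(1)$ terms above are at most $1/L_n$. In Claim 4, require the same of $H\sup_t\mathrm{exc}(\hat m,t)$. With (3), this proves Theorem 1. ∎

### B.5 Proof of Corollary 3.1

By Claim 4 and the hypothesis on $f$,
$$\Delta\sum_{j<J}\mathrm{exc}(f,j\Delta)+\mathrm{exc}(f,T)=o(1).$$
Since $\mathrm{mmse}$ is nonincreasing and at most $1$, (A4) gives $\mathrm{KL}(\mathrm P\|\mathrm Q)\le\Delta/2+o(1)=o(1)$. Hence $\hat y_T$ and $y_T$ can be coupled to agree with probability $1-o(1)$. Also $\mathbb E\|f(y_T,T)-z\|^2=\mathrm{mmse}(T)+o(1)=o(1)$. As $f$ is bounded, the claim follows. ∎

## Appendix C. The entropy budget

Assume $W_1(\nu,\mu)\le r_*-2\varepsilon$, and couple $(u,z)$ optimally. By Markov's inequality, the event $\mathcal E=\{\|x-z\|\le r_*-\varepsilon\}$ has probability at least $\varepsilon$. Write $\mathbb P'$ and $\mathbb E'$ for probability and expectation given $\mathcal E$. Under $\mathbb P'$, the process $W$ is still a Brownian motion independent of $(u,z)$. Since $r_*\ge1/3$, on $\mathcal E$ we have
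$$\langle x,z\rangle\ge\frac{1+\|z\|^2-(r_*-\varepsilon)^2}2\ge\frac{\rho^2+\|z\|^2}2+\frac\varepsilon6.\tag{8}$$

Set $N=\lceil(36/\varepsilon)^2\rceil$ and $\beta=\varepsilon/(24\sqrt N)$. For a fixed integer $q\ge1$, let
$$\Delta=\frac H{Nq},\qquad J=N^2q,\qquad t_j=j\Delta,\qquad w_j=\sqrt{2H/t_j}\quad(1\le j\le J).$$
Put $w_{J+1}=0$. Note that $t_J=NH$, $w_q=\sqrt{2N}$ and $w_J=\sqrt{2/N}$.

An *exposure* is a chain $T_1\subseteq\dots\subseteq T_J\subseteq[n]$ in which $T_j$ is a function of $(y_{t_1},\dots,y_{t_j})$ and $|T_J|=O(k)$ always holds. Let $u_j$ be $u$ with its entries outside $T_j$ set to zero. Put $u_0=0$ and $u_{J+1}=u$. Define
$$s_j=\|u_j\|^2,\qquad D_j=u_j^{\otimes p}-u_{j-1}^{\otimes p},\qquad\kappa_j=\langle D_j,z\rangle,$$
$$K_j=\sum_{q<i\le j}\frac{\kappa_i}{w_i},\qquad R=\max_{q<j\le J}(K_j-\rho s_j)_+.$$
The $D_j$ have disjoint supports and $\|D_j\|^2=s_j^p-s_{j-1}^p$. In particular $R\le\sqrt N$. Given $u$, each $D_j$ takes at most $3^k$ values, so (A2) gives
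$$\mathbb E'|\langle D_j,W_t\rangle|=O(\sqrt{tk})=o(\sqrt{tH}).\tag{9}$$
All error terms in this appendix are uniform over $\nu$ and over exposures with a given size bound.

**Lemma C.1.** *Every exposure satisfies*
$$\mathbb E'\sum_{j=1}^Jw_j^2(s_j-s_{j-1})\le\mathbb E'\|z\|^2+o(1).$$

*Proof.* All information quantities are computed under $\mathbb P'$. Fix $j$ and write $t=t_j$, $X=(u,z)$, $Y=(y_{t_1},\dots,y_{t_j})$ and $A=u_j$.

The variable $A$ depends on the noise, so it cannot serve as side information in (A1). Let $\tilde A$ be obtained from the same $X$ by the same rule, using an independent Brownian motion. Then $(X,\tilde A)$ has the law of $(X,A)$ and is independent of $W$.

*Step 1: $\mathrm{Ent}(\tilde A\mid y_t)=o(H)$.* For each possible value $a$ of $A$, let $\pi(a\mid y)=\mathbb P'(\tilde A=a\mid y_t=y)$. Bayes' formula gives
$$\nabla_y\log\pi(a\mid y)=\mathbb E'[z\mid y_t=y,\tilde A=a]-\mathbb E'[z\mid y_t=y].$$
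So $\log\pi(a\mid\cdot)$ is $2$-Lipschitz. Let $\psi(a,X)=\mathbb E'[\log\pi(a\mid y_t)\mid X]$. Given $X$, at most $2^k$ values of $a$ can occur. By (A2),
$$\mathrm{Ent}(\tilde A\mid y_t)=-\mathbb E'\psi(\tilde A,X)=-\mathbb E'\psi(A,X)=-\mathbb E'\log\pi(A\mid y_t)+O(\sqrt{tk}).$$
By sufficiency of $y_t$, the conditional law of $\tilde A$ given $Y$ is also $\pi(\cdot\mid y_t)$. Hence
$$-\mathbb E'\log\pi(A\mid y_t)=\mathrm{Ent}(A\mid Y)+\mathrm{KL}\big(\mathrm{Law}(A,Y)\,\|\,\mathrm{Law}(\tilde A,Y)\big).$$
The first term is $O(k)$, since $A\in\Omega(T_j)$. Adjoining $X$ to both pairs bounds the second term by $I(A;Y\mid X)\le k\log2$. As $k\ll H$, Step 1 follows.

*Step 2: telescoping.* Let $h_j=\mathrm{Ent}(A)$, $I(s)=I(z;y_s)$ and $\tilde I(s)=I(z;y_s\mid\tilde A)$. Since $I(s)=I(\tilde A;y_s)+\tilde I(s)$, Step 1 gives
$$\tilde I(t_j)=I(t_j)-h_j+o(H),\qquad\tilde I(t_{j+1})\ge I(t_{j+1})-h_j.$$
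By (A1), $\tilde I(s)/s$ is nonnegative and nonincreasing. Therefore
$$(w_j^2-w_{j+1}^2)\,h_j\le w_j^2I(t_j)-w_{j+1}^2I(t_{j+1})+o(H).$$
For $j=J$ this uses only nonnegativity. Summing over $j$,
$$\sum_{j=1}^J(w_j^2-w_{j+1}^2)\,h_j\le w_1^2I(t_1)+o(H)\le H\,\mathbb E'\|z\|^2+o(H).$$

*Step 3: bounding $h_j$.* Every value of $u$ has $\mathbb P'$-probability at most $1/(\varepsilon|B_{n,k}|)$, so $\mathrm{Ent}(u)\ge H-O(1)$. By (A3), $\mathrm{Ent}(u\mid A)\le H(1-\mathbb E's_j)+2k$. Thus
$$h_j\ge I(u;A)\ge H\,\mathbb E's_j-O(k).$$
Insert this into Step 2 and sum by parts. ∎

**Proposition C.2.** *If an exposure satisfies $\mathbb E'\kappa_{J+1}\le2/\sqrt N+o(1)$, then $\mathbb E'R\ge\beta$ for all large $n$.*

*Proof.* Write
$$\langle x,z\rangle=\langle u_q^{\otimes p},z\rangle+\sum_{q<j\le J}\kappa_j+\kappa_{J+1}.$$
The first term is at most $s_q$, and Lemma C.1 gives $\mathbb E's_q\le1/(2N)+o(1)$. For the middle term, summation by parts gives
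$$\begin{aligned}\sum_{q<j\le J}\kappa_j&=\sum_{q<j\le J}(w_j-w_{j+1})K_j\le\rho\sum_{j=1}^Jw_j(s_j-s_{j-1})+w_qR\\&\le\frac{\rho^2}2+\frac12\sum_{j=1}^Jw_j^2(s_j-s_{j-1})+\sqrt{2N}\,R.\end{aligned}$$
Take expectations, apply Lemma C.1 and compare with (8). We obtain
$$\varepsilon/6\le3/\sqrt N+\sqrt{2N}\,\mathbb E'R+o(1).$$
Since $3/\sqrt N\le\varepsilon/12$, the claim follows. ∎

**Heavy indices.** Fix $\eta>0$. For a tensor $f$ with $\|f\|\le1$, let $\mathrm{Hv}(f)$ be the set of $i\in[n]$ such that the entries having $i$ among their indices have total squared mass above $\eta^2/k$. Then $|\mathrm{Hv}(f)|\le pk/\eta^2$. Every nonzero entry of $D_j$ has an index in $\mathrm{supp}(u)\setminus T_{j-1}$. By Cauchy–Schwarz, for $2\le j\le J+1$,
$$\mathrm{Hv}(f)\subseteq T_{j-1}\quad\Longrightarrow\quad|\langle D_j,f\rangle|\le\eta.\tag{10}$$

## Appendix D. Proof of Theorem 2

Fix $\delta>0$ and put $\gamma=(\beta/(8p))^2$. Choose an integer $q\ge\max(4/\beta,2/\delta)$. Then choose $\eta\in(0,1/5]$ with $4J\eta+2\sqrt N\eta/\gamma\le\beta/4$. Here $m_t$ remains the Bayes drift of the unconditioned law $\nu$, and "w.h.p." refers to $\mathbb P'$.

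**Step 1: the exposure.** Given $T\subseteq[n]$, call a pair $(a,b)$ *visible at time $t$* if $a\in\Omega(T)$, $b\in\Omega(T^c)$, $a+b\in\Omega$, and the tensor $D=(a+b)^{\otimes p}-a^{\otimes p}$ satisfies
$$\langle D,y_t\rangle>\sqrt{2Ht}\;\|D\|\,(\|b\|+\eta).$$

Let $T_0=\emptyset$. To form $T_j$, start from $T=T_{j-1}\cup\mathrm{Hv}(m_{t_j})$. By induction, this set has size at most $C_jk$ for a constant $C_j$. While a pair is visible at time $t_j$, take the first one in a fixed order and add $\mathrm{supp}(b)$ to $T$. Perform at most $S$ rounds, where the constant $S=S_j$ satisfies
$$\eta^2\sqrt S/2>\sqrt N+\sqrt{C_j+1}.$$
The resulting sets form an exposure.

We claim that w.h.p. fewer than $S$ rounds occur, so that no pair is visible from $T_j$ at time $t=t_j$. Suppose $S$ rounds occur, with pairs $(a_i,b_i)$ and tensors $D^{(i)}$. These tensors are nonzero and have disjoint supports. Put
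$$B^2=\sum_i\|b_i\|^2,\qquad\Lambda^2=\sum_i(\|b_i\|+\eta)^2,\qquad U=\frac1\Lambda\sum_i(\|b_i\|+\eta)\frac{D^{(i)}}{\|D^{(i)}\|}.$$
Then $\|U\|=1$ and $\langle U,y_t\rangle>\Lambda\sqrt{2Ht}$.

We count the possible $U$. There are at most $k^S$ choices of the norms $\|b_i\|$. Given these, there are $e^{C_jH+O(k)}$ choices of the initial set, $e^{B^2H+O(k)}$ choices of the $b_i$ by (A3), and $e^{O(k)}$ choices of the $a_i$. By a union bound, with probability at least $1-e^{-H+O(k)}$, every possible $U$ satisfies
$$\langle U,W_t\rangle\le\sqrt{2Ht\,(C_j+1+B^2)}.$$
Since $\langle U,z\rangle\le1$ and $t\le NH$, this forces $\Lambda-B\le\sqrt N+\sqrt{C_j+1}$.

On the other hand, $\Lambda\ge(1+\eta)B$ because $\|b_i\|\le1$, and $\Lambda\ge\eta\sqrt S$. So $\Lambda-B\ge\eta^2\sqrt S/2$. This contradicts the choice of $S$ and proves the claim.

**Step 2: a bound on each increment.** W.h.p., for $2\le j\le J+1$, the pair $(u_{j-1},u_j-u_{j-1})$ is not visible from $T_{j-1}$ at time $t_{j-1}$. Together with (9), this gives w.h.p.
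$$\frac{\kappa_j}{w_{j-1}}\le\sqrt{(s_j^p-s_{j-1}^p)(s_j-s_{j-1})}+2\eta.\tag{11}$$
In particular $\kappa_{J+1}\le(1+2\eta)w_J\le2/\sqrt N$ w.h.p. Proposition C.2 therefore gives $\mathbb E'R\ge\beta$.

**Step 3: short steps.** Call $j\in(q,J]$ *short* if $s_j-s_{j-1}\le\gamma$, and *long* otherwise. For a short step, the square root in (11) is at most
$$(s_j-s_{j-1})\sqrt{ps_j^{p-1}}\le\int_{s_{j-1}}^{s_j}\Big(\sqrt{ps^{p-1}}+p\sqrt\gamma\Big)ds.$$
Also $\int_0^{s_j}\sqrt{ps^{p-1}}\,ds\le\rho s_j$ and $w_{j-1}/w_j\le1+1/q$. So w.h.p. the short steps contribute at most
$$(1+1/q)(\rho s_j+p\sqrt\gamma+2J\eta)$$
to each $K_j$.

**Step 4: long steps.** Define the seminorm
$$|f|_j=\max_{a,a'\in\Omega(T_j)}|\langle a^{\otimes p}-a'^{\otimes p},f\rangle|,$$
and let $Z=(y_{t_{j+1}}-y_{t_j})/\Delta$. The noise $Z-z$ is independent of $T_j$, so (A2) gives $\mathbb E|z-Z|_j=O(\sqrt{k/\Delta})=o(1)$.

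Both $Z$ and the seminorm are known at time $t_{j+1}$. By conditional Jensen, $\mathbb E|m_{t_{j+1}}-Z|_j\le\mathbb E|z-Z|_j$. Since $\mathbb P'\le\mathbb P/\varepsilon$, we get $|\langle D_j,z-m_{t_{j+1}}\rangle|\le\eta$ w.h.p.

By (10), $|\langle D_j,m_{t_{j-1}}\rangle|\le\eta$. As $2\Delta\le\delta H$, it follows that w.h.p.
$$\kappa_j\le\|m_{t_{j+1}}-m_{t_{j-1}}\|+2\eta\le\omega(\delta)+2\eta.$$

There are at most $1/\gamma$ long steps, and $1/w_j\le\sqrt N$. Combining this with Step 3, w.h.p.
$$R\le\frac1q+2p\sqrt\gamma+4J\eta+\frac{\sqrt N}\gamma(\omega(\delta)+2\eta)\le\frac{3\beta}4+\frac{\sqrt N}\gamma\,\omega(\delta).$$
Since $R$ is bounded and $\mathbb E'R\ge\beta$,
$$\liminf\mathbb E\,\omega(\delta)\ge\varepsilon\liminf\mathbb E'\omega(\delta)\ge\frac{\varepsilon\beta\gamma}{4\sqrt N}.$$
The right side does not depend on $\delta$. ∎

## Appendix E. Proof of Theorem 3

Use the setting of Appendix C with $q=\lceil1/\xi\rceil$ and $\eta=\beta/(12J\sqrt N)$. Then $\Delta\le\xi H$.

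**Step 1: a drift on the grid.** For $1\le j\le J$, draw $\theta_j$ uniformly from $[t_{j-1},t_j]$ and an independent standard Gaussian tensor $\Gamma_j$. Set $f_0=0$ and
$$f_j(y)=\hat m\Big(\frac{\theta_j}{t_j}\,y+\sqrt{\theta_j(1-\theta_j/t_j)}\;\Gamma_j,\ \theta_j\Big).$$
If $\hat m$ is randomized, include its seed among these draws.

When $y=y_{t_j}$, the first argument has the law of $y_{\theta_j}$ given $z$. Averaged over the draws, $\Delta\,\mathbb E\|f_j(y_{t_j})-z\|^2$ therefore equals $\int_{t_{j-1}}^{t_j}(\mathrm{mmse}+\mathrm{exc})\,dt$. Define $\mathrm P$ and $\mathrm Q$ as in (A4). The average of $\mathrm{KL}(\mathrm P\|\mathrm Q)$ is then at most $\Delta/2+\xi H/2\le\xi H$. With probability at least $1/2$ the draws give $\mathrm{KL}(\mathrm P\|\mathrm Q)\le2\xi H$. Fix such draws.

Let $\mathrm P'$ be the law of the grid path given $\mathcal E$. Conditioning on a binary variable raises the average divergence by a mutual information, which is at most $\log2$. So for large $n$,
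$$\mathrm{KL}(\mathrm P'\|\mathrm Q)\le\frac{2\xi H+\log2}\varepsilon\le\frac{3\xi H}\varepsilon\le\frac H2.\tag{12}$$

**Step 2: the exposure.** Let $T_j=\bigcup_{i\le j}\mathrm{Hv}(f_i(y_{t_i}))$. Define the following functions of the path:
$$g_i=\frac{y_{t_{i+1}}-y_{t_i}-\Delta f_i(y_{t_i})}{\sqrt\Delta},\qquad\bar g_j=\frac1{\sqrt j}\sum_{i=0}^{j-1}g_i.$$
Under $\mathrm Q$, the $g_i$ are independent standard Gaussian tensors. Under $\mathbb P'$,
$$\bar g_j=\sqrt{t_j}\Big(z-\frac1j\sum_{i<j}f_i(y_{t_i})\Big)+\frac{W_{t_j}}{\sqrt{t_j}}.$$
By (9) and (10), up to errors that are $o(\sqrt H)$ in $L^1(\mathbb P')$,
$$\langle D_j,\bar g_j\rangle\ge\sqrt{t_j}\,(\kappa_j-\eta)\quad(2\le j\le J),\qquad\langle D_{J+1},\bar g_J\rangle\ge\sqrt{t_J}\,(\kappa_{J+1}-\eta).\tag{13}$$

The tensor $D_{J+1}$ lies in a deterministic family $\mathcal D$ of at most $e^{H+3k}$ tensors of norm at most $1$. The variational formula for relative entropy gives, for every $\lambda>0$,
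$$\lambda\,\mathbb E'\max_{D\in\mathcal D}\langle D,\bar g_J\rangle\le\mathrm{KL}(\mathrm P'\|\mathrm Q)+\log|\mathcal D|+\lambda^2/2.$$
Take $\lambda=\sqrt{3H}$ and use (12) and (13). This gives
$$\mathbb E'\kappa_{J+1}\le\sqrt{3/N}+\eta+o(1)\le2/\sqrt N+o(1).$$
By Proposition C.2, $\mathbb E'R\ge\beta$. Since $R\le\sqrt N$,
$$\mathbb P'(R\ge\beta/2)\ge\beta/(2\sqrt N).$$

**Step 3: a good event for the path.** Put $\pi_0=\beta/(4\sqrt N)$. By the last display, (13) and $J\sqrt N\eta=\beta/12$, with $\mathbb P'$-probability at least $\pi_0$ some $j\in(q,J]$ satisfies
$$\sum_{q<i\le j}\langle D_i,\bar g_i\rangle\ge(\rho s_j+\beta/3)\sqrt{2H}.\tag{14}$$

For a coloring $\chi:[n]\to\{q,\dots,J\}$, define the color of a tensor entry as the largest color among its indices. Let $G^\chi$ agree with $\bar g_c$ on the entries of each color $c>q$, and vanish on the entries of color $q$. If each $i\in T_J$ receives the color $\min\{c\ge q:i\in T_c\}$, the left side of (14) equals $\langle u_j^{\otimes p},G^\chi\rangle$.

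Let $\mathcal G$ be the event that some coloring $\chi$ and some $a\in\Omega(T_J)$ satisfy
$$\langle a^{\otimes p},G^\chi\rangle\ge(\rho\|a\|^2+\beta/3)\sqrt{2H}.\tag{15}$$
This event depends only on the path, and $\mathrm P'(\mathcal G)\ge\pi_0$. Data processing gives $\mathrm{KL}(\mathrm P'\|\mathrm Q)\ge\pi_0\log(1/\mathrm Q(\mathcal G))-\log2$. By (12),
$$\mathrm Q(\mathcal G)\ge\exp\Big(-\frac{3\xi H}{\varepsilon\pi_0}-O(1)\Big).\tag{16}$$

**Step 4: the algorithm.** On input $G$:

1. Make the draws of Step 1, and draw a uniformly random coloring $\chi$.
2. For each entry $\iota$ of color $c>q$, draw $(g_{0,\iota},\dots,g_{J-1,\iota})$ as independent standard Gaussians conditioned on $c^{-1/2}\sum_{i<c}g_{i,\iota}=G_\iota$. For entries of color $q$, draw them without conditioning.
3. Run (1) with drifts $f_j$ and noises $g_j$, and compute $T_J$ from the resulting path.
4. Draw $a$ uniformly from $\{0,\pm k^{-1/2}\}^{T_J}$. If $0<\|a\|\le1$, return $v=a/\|a\|$. Otherwise return any element of $B_{n,k}$.

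Given $\chi$, the $g_j$ are independent standard Gaussian tensors. So the path has law $\mathrm Q$ and is independent of $\chi$. Moreover $G=G^\chi+G^0$, where $G^0$ is the part of $G$ of color $q$. Given $\chi$, the tensor $G^0$ is a centered Gaussian independent of the path and of $a$.

On $\mathcal G$, fix a witness $(a^*,\chi^*)$ of (15) as a function of the path. Necessarily $a^*\ne0$. Condition (15) involves the coloring only on $\mathrm{supp}(a^*)$. The algorithm draws $a=a^*$ and a coloring that agrees with $\chi^*$ on this support with probability at least $3^{-|T_J|}J^{-k}=e^{-O(k)}$.

Given these events, $\langle a^{\otimes p},G^0\rangle\ge0$ with probability at least $1/2$. In that case, since $p\ge2$ and $\|a\|\le1$,
$$\langle G,v^{\otimes p}\rangle\ge\|a\|^{-p}(\rho\|a\|^2+\beta/3)\sqrt{2H}\ge(\rho+\beta/3)\sqrt{2H}.$$
The overall success probability is at least $\frac14e^{-O(k)}$ times the bound (16). Since $k\ll H$, this exceeds $e^{-C\xi H}$ for all large $n$, with $C=4/(\varepsilon\pi_0)$. ∎
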